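\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\DeclareMathOperator{\pdim}{Pdim}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of a Sample Complexity Bound for Semi-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many semi-supervised methods use an unsupervised loss to narrow down the hypothesis space. Mey, Viering and Loog bounded the sample complexity of such methods in terms of two pseudo-dimensions, relying on a uniform convergence theorem of Vapnik. We give a short proof from first principles. It rests on a product with one linear factor per sample point, whose expected supremum is at most a number of binary patterns. Markov's inequality then gives the sample sizes directly, with slightly smaller constants. The original statement needs one correction: the labeled sample size has to refer to the hypotheses of unsupervised risk at most $\tau+\epsilon$, rather than $\tau+\epsilon/2$. We show by example that the printed version is false in general, and we recover it unchanged for convex problems with the usual losses.

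\medskip
\noindent\textbf{Keywords:} Semi-Supervised Learning $\cdot$ Sample Complexity $\cdot$ Pseudo-Dimension.
\end{abstract}

\section{Introduction}

Unlabeled data can tell a learner which hypotheses are implausible. Manifold regularization \citep{BNS}, for example, disfavors functions that vary quickly along the data. \citet{MVL} model such a preference by a bounded unsupervised loss. Their main result, Theorem 1 of their paper, gives explicit numbers of labeled and unlabeled points that suffice for empirical risk minimization under a constraint on this loss. This paper gives a simpler proof. The proof includes the uniform convergence step, which the original quotes from a book, and uses no outside result from learning theory.

Section \ref{related} describes the earlier proofs and the ideas we borrow, and Sections \ref{setting} and \ref{framework} fix the notation. Section \ref{analysis} proves three short lemmas and derives the bound. One index in the printed statement is too small, so the statement cannot be proved literally in full generality. Theorem \ref{main} corrects this index and keeps the learner, the accuracy and the confidence, without increasing any numerical constant. In Section \ref{comparison} we deduce the printed statement for convex problems with the usual losses, and in Section \ref{limits} we give the counterexample. These last two subsections are not needed for the proof. Section \ref{discussion} explains where the simplification comes from.

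\section{Related Work} \label{related}

The framework is due to \citet{BB}, whose Theorem 10 treats binary classification. They show that the comparator satisfies the empirical constraint, that every hypothesis satisfying the constraint lies in a fixed class, and that risks are estimated uniformly well on that class. We keep this outline. Nearly all of the work lies in the uniform estimate.

For that estimate \citet{MVL} quote \citet[Theorem 5.1]{Vapnik}. Behind it are a reduction to indicator functions, a symmetrization of tail probabilities, a tail bound for sampling without replacement, and Sauer's lemma. They then add Hoeffding's inequality and solve an inequality in which the sample size appears on both sides.

There are other routes to uniform convergence. \citet{Catoni} improves the classical constants by using larger ghost samples and variance terms. Chaining gives the optimal order, even for the fat-shattering dimension \citep{AHMW}, but takes a much longer argument. Closest to our proof is that of \citet{Portier}, who obtains relative deviation bounds by symmetrizing with Jensen's inequality and applying a sub-Gaussian estimate. His bound for real-valued functions needs a convexity lemma and an additive shift. For sets that miss the sample, he already uses weights under which each pattern contributes at most one on average.

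The product we use is known as the wealth of a bettor \citep{WR}. \citet{JJKO} use it for PAC-Bayes bounds, and its symmetrized form appears in the information-theoretic bounds of \citet{WM}. Bounding its logarithm by $\ln(1+x)\ge x-x^2$ is familiar from online learning \citep{CMS}. The ghost sample goes back to \citet{VC}, and random thresholds are a standard device for real-valued classes \citep{Pollard,Haussler}.

What we add is the combination in Lemma \ref{product}, which we have not seen elsewhere. Because the product is linear in each factor, the ghost sample, the thresholds and the random signs all average out exactly.

\section{The Semi-Supervised Setting} \label{setting}

Let $(X,Y)$ have distribution $P$ on $\mathcal{X}\times\mathcal{Y}$, let $\F$ be a class of functions $f:\mathcal{X}\to\mathbb{R}$, and let $\phi$ be a nonnegative loss. The learner receives an i.i.d.\ labeled sample $S_n=((x_i,y_i))_{i\le n}$. The risk and the empirical risk are
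\[
Q(f)=\E[\phi(f(X),Y)],\qquad \hat Q(f)=\frac1n\sum_{i=1}^n\phi(f(x_i),y_i).
\]
The learner also receives a sample $U$ of at least $m$ i.i.d.\ copies of $X$. We never use independence between the two samples, so $U$ may contain the inputs of $S_n$.

A set $A\subseteq\{0,1\}^k$ \emph{shatters} a set $I$ of coordinates if its restriction to $I$ is all of $\{0,1\}^I$. The \emph{pseudo-dimension} of a class $\mathcal{L}$ of real-valued functions is the largest $k$ for which there are points $z_1,\dots,z_k$ and thresholds $r_1,\dots,r_k$ such that the patterns $(\one[\ell(z_i)>r_i])_{i\le k}$, $\ell\in\mathcal{L}$, fill $\{0,1\}^k$. As usual, we take all functions and suprema below to be measurable.

\section{A Framework with an Unsupervised Loss} \label{framework}

An \emph{unsupervised loss} is a function $\psi:\F\times\mathcal{X}\to[0,\infty)$. We write
\[
R(f)=\E[\psi(f,X)],\qquad \hat R(f)=\frac1{|U|}\sum_{x\in U}\psi(f,x),\qquad \F^\psi_\tau=\{f\in\F \mid R(f)\le\tau\},
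\]
and we let $f^*_\tau$ be a minimizer of $Q$ over $\F^\psi_\tau$. Given $\tau$ and an accuracy $\epsilon>0$, the learner returns a solution $g$ of
\begin{equation} \label{learner}
\min_{f\in\F}\ \hat Q(f)\quad\text{subject to}\quad \hat R(f)\le\tau+\frac\epsilon2 .
\end{equation}
For $\mathcal{G}\subseteq\F$, the pseudo-dimensions of the classes $\{x\mapsto\psi(f,x) \mid f\in\mathcal{G}\}$ and $\{(x,y)\mapsto\phi(f(x),y) \mid f\in\mathcal{G}\}$ are denoted by $\pdim(\mathcal{G},\psi)$ and $\pdim(\mathcal{G},\phi)$.

\section{Analysis of the Framework} \label{analysis}

We start with the counting lemma of \citet{VC}, \citet{Sauer} and \citet{Shelah}. The usual induction gives it directly in the form we need.

\begin{lemma} \label{count}
If $A\subseteq\{0,1\}^k$ shatters no set of more than $d$ coordinates, then $|A|\le a^{-d}(1+a)^k$ for every $a\in(0,1]$.
\end{lemma}

\begin{proof}
We may assume that $A$ is nonempty. It then shatters the empty set, so $d\ge0$, which settles the case $k=0$. For $k\ge1$ let $A_j=\{b \mid (b,j)\in A\}$, $j=0,1$. A set shattered by $A_0\cup A_1$ is shattered by $A$. A set shattered by $A_0\cap A_1$ is shattered by $A$ even after the last coordinate is added to it. By induction on $k$,
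\[
|A|=|A_0\cup A_1|+|A_0\cap A_1|\le\big(a^{-d}+a^{-(d-1)}\big)(1+a)^{k-1}=a^{-d}(1+a)^k. \qedhere
\]
\end{proof}

In the next two lemmas $\mathcal{L}$ is a class of pseudo-dimension at most $d$, and $z_1,\dots,z_N$ are i.i.d. We write $\E\ell=\E[\ell(z_1)]$ and $\hat\E\ell=\frac1N\sum_i\ell(z_i)$.

\begin{lemma} \label{product}
Let the functions in $\mathcal{L}$ take values in $[0,1]$, let $\lambda,a\in(0,1]$, and set
\[
W(\ell)=\prod_{i=1}^N\big(1+\lambda(\E\ell-\ell(z_i))\big).
\]
Then $\E\sup_{\ell\in\mathcal{L}}W(\ell)\le a^{-d}(1+a)^{2N}$.
\end{lemma}

\begin{proof}
Draw a second sample $z'_1,\dots,z'_N$ and thresholds $r_i,r'_i$ uniform on $[0,1]$, all independently. Each $\ell$ defines the bits $b_i=\one[\ell(z_i)>r_i]$ and $b'_i=\one[\ell(z'_i)>r'_i]$. Let $A\subseteq\{0,1\}^{2N}$ be the set of patterns $(b,b')$ that arise as $\ell$ ranges over $\mathcal{L}$.

For fixed $\ell$ and given $z_1,\dots,z_N$, the differences $b'_i-b_i$ are independent with means $\E\ell-\ell(z_i)$. So $W(\ell)$ is the conditional expectation of $\prod_i(1+\lambda(b'_i-b_i))$. With independent uniform signs $\sigma_i\in\{-1,1\}$ we get
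\[
\E\sup_{\ell\in\mathcal{L}}W(\ell)\le\E\max_{(b,b')\in A}\prod_{i=1}^N\big(1+\lambda(b'_i-b_i)\big)
=\E\max_{(b,b')\in A}\prod_{i=1}^N\big(1+\lambda\sigma_i(b'_i-b_i)\big).
\]
The equality holds because exchanging $(z_i,r_i)$ with $(z'_i,r'_i)$ preserves the joint distribution and changes the sign of $b'_i-b_i$ for every $\ell$. Each product on the right is nonnegative, and its mean over the signs is exactly $1$. Bounding the maximum by the sum, we see that its mean over the signs is at most $|A|$. Lemma \ref{count} gives $|A|\le a^{-d}(1+a)^{2N}$.
\end{proof}

A function whose mean is underestimated has a large product, and so Lemma \ref{product} yields a tail bound.

\begin{lemma} \label{tail}
Let the functions in $\mathcal{L}$ take values in $[0,B]$, and let $0<\epsilon\le B$. Then
\[
\Pr\Big[\E\ell-\hat\E\ell>\frac\epsilon2\ \text{ for some }\ell\in\mathcal{L}\Big]\le\Big(\frac{4B}{\epsilon}\Big)^{2d}\exp\Big(-\frac{N\epsilon^2}{8B^2}\Big).
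\]
\end{lemma}

\begin{proof}
Rescale so that $B=1$. Put $t=\epsilon/2\le\frac12$, $\lambda=2t$ and $\mu=1+2t^2$, and note that $\lambda/\mu\le\frac23$. Suppose that $\E\ell-\hat\E\ell>t$. The numbers $v_i=\hat\E\ell-\ell(z_i)\in[-1,1]$ have average $0$, and their squares have average at most $\hat\E\ell\,(1-\hat\E\ell)\le\frac14$. The $i$-th factor of $W(\ell)$ is at least $1+\lambda(t+v_i)=\mu(1+\lambda v_i/\mu)$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-\frac23$,\footnote{The difference of the two sides has derivative $x(1+2x)/(1+x)$, so it is smallest at $0$ or at $-2/3$. Its values there are $0$ and $10/9-\ln3>0$.}
\[
\frac1N\ln W(\ell)\ \ge\ \ln\mu-\frac{t^2}{\mu^2}\ \ge\ (2t^2-2t^4)-t^2(1-2t^2)\ =\ t^2 .
\]
The second inequality uses $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, and $\mu^{-2}\le(1+4t^2)^{-1}\le1-2t^2$ for $t\le\frac12$. By Markov's inequality and Lemma \ref{product} with $a=t^2/4$, the probability in question is at most
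\[
e^{-Nt^2}\Big(\frac4{t^2}\Big)^d\Big(1+\frac{t^2}4\Big)^{2N}\le\Big(\frac2t\Big)^{2d}e^{-Nt^2/2}. \qedhere
\]
\end{proof}

\subsection{The Sample Complexity Bound}

Setting the bound of Lemma \ref{tail} equal to $\delta/4$ gives the sample sizes of the main theorem.

\begin{theorem} \label{main}
Assume that $0\le\psi(f,x)\le B_1$ and $0\le\phi(f(x),y)\le B_2$ for all $x,y$ and $f\in\F$. Let $\epsilon>0$ and $\delta\in(0,1)$, and let the positive integers $m,n$ satisfy
\begin{align}
m&\ge\frac{8B_1^2}{\epsilon^2}\left[\ln\frac4\delta+2\pdim(\F,\psi)\ln\frac{4B_1}\epsilon\right], \label{msize}\\
n&\ge\frac{8B_2^2}{\epsilon^2}\left[\ln\frac4\delta+2\pdim(\F^\psi_{\tau+\epsilon},\phi)\ln\frac{4B_2}\epsilon\right]. \label{nsize}
\end{align}
Then with probability at least $1-\delta$ the hypothesis $f^*_\tau$ is feasible for \eqref{learner}, and every solution $g$ of \eqref{learner} satisfies
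\begin{equation} \label{goal}
Q(g)\le Q(f^*_\tau)+\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
First let $\epsilon\le\min(B_1,B_2)$. We apply Lemma \ref{tail} to the two loss classes and to the two single functions $B_1-\psi(f^*_\tau,x)$ and $B_2-\phi(f^*_\tau(x),y)$, for which $d=0$. It shows that each of the following statements fails with probability at most $\delta/4$:
\begin{align}
R(f)&\le\hat R(f)+\epsilon/2\quad\text{for all }f\in\F, \label{e1}\\
\hat R(f^*_\tau)&\le R(f^*_\tau)+\epsilon/2, \label{e2}\\
Q(f)&\le\hat Q(f)+\epsilon/2\quad\text{for all }f\in\F^\psi_{\tau+\epsilon}, \label{e3}\\
\hat Q(f^*_\tau)&\le Q(f^*_\tau)+\epsilon/2. \label{e4}
\end{align}
Suppose that all four hold. Then $f^*_\tau$ is feasible by \eqref{e2}, and $g\in\F^\psi_{\tau+\epsilon}$ by \eqref{e1}. Using \eqref{e3}, the minimality of $g$, and \eqref{e4}, we get
\[
Q(g)\le\hat Q(g)+\frac\epsilon2\le\hat Q(f^*_\tau)+\frac\epsilon2\le Q(f^*_\tau)+\epsilon .
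\]

It remains to treat large $\epsilon$. If $\epsilon>B_2$, then \eqref{goal} is trivial and we do not need \eqref{e3} and \eqref{e4}. If $\epsilon>B_1$, then $\F^\psi_{\tau+\epsilon}=\F$ and we do not need \eqref{e1}. In that case \eqref{e2} is trivial unless $t=\epsilon/(2B_1)<1$. For such $t$, the centered variable $w=(\psi(f^*_\tau,X)-R(f^*_\tau))/B_1\in[-1,1]$ satisfies $\E e^{tw}\le\cosh t\le e^{t^2/2}$ by convexity. By Markov's inequality, \eqref{e2} then fails with probability at most $e^{-mt^2/2}\le\delta/4$.
\end{proof}

\citet{Vapnik} measures a real-valued class by the VC-dimension of its level sets $\{z \mid \ell(z)>r\}$, with both $\ell$ and $r$ varying. Theorem \ref{main} also holds if $\pdim$ is read in this way. Indeed, for $B=1$ we have $\ell=\int_0^1\one[\ell>r]\,dr$. If $\ell$ deviates by more than $\epsilon/2$, then so does one of these indicators, and we apply Lemma \ref{tail} to the class of indicators.

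\subsection{Comparison to the Original Statement} \label{comparison}

Theorem 1 of \citet{MVL} has $\ln\frac{16}\delta+1$ in \eqref{msize} and $\ln\frac8\delta+1$ in \eqref{nsize} where we have $\ln\frac4\delta$. It also asks that $n$ be at least a quarter of a pseudo-dimension. In these respects Theorem \ref{main} is stronger. The only other difference is that their version of \eqref{nsize} has $\F^\psi_{\tau+\epsilon/2}$ in place of $\F^\psi_{\tau+\epsilon}$.

Their proof applies a uniform bound over $\F^\psi_{\tau+\epsilon/2}$ to $g$. The constraint, however, bounds $\hat R(g)$ and not $R(g)$, so $g$ need not lie in that class. \citet[Theorem 10]{BB} allow twice the slack of the constraint, as we do; see also \citet[Theorem 6]{ML}.

If one keeps $\F^\psi_{\tau+\epsilon/2}$ in \eqref{nsize} and \eqref{e3}, our proof gives \eqref{goal} for every solution $g$ that lies in this class, which is what the original argument establishes. It gives \eqref{goal} for all solutions if, in addition, $\epsilon$ is replaced by $\epsilon/2$ in \eqref{learner} and \eqref{msize}. For convex problems with the usual losses, no change is needed at all.

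\begin{corollary} \label{verbatim}
Let the losses be bounded as in Theorem \ref{main}, let $\F$ be convex, and let $\psi$ be convex in $f$. Assume one of the following.
\begin{enumerate}
\item[(i)] Each $\phi(\cdot,y)$ is monotone, and for all $u\ne u'$ some $y\in\mathcal{Y}$ has $\phi(u,y)\ne\phi(u',y)$. This covers the hinge, logistic and exponential losses with $\mathcal{Y}=\{-1,1\}$.
\item[(ii)] The loss is $\phi(u,y)=(u-y)^2$, and $\mathcal{Y}$ is an interval containing the values of $f^*_\tau$.
\end{enumerate}
Then $\pdim(\F^\psi_{\tau+\epsilon/2},\phi)=\pdim(\F^\psi_{\tau+\epsilon},\phi)=\pdim(\F,\phi)$. In particular, Theorem 1 of \citet{MVL} holds as printed.
\end{corollary}

\begin{proof}
Let $s=\min(1,\epsilon/(2B_1))$ and $Tf=(1-s)f^*_\tau+sf$. By convexity, $T$ maps $\F$ into $\F^\psi_{\tau+\epsilon/2}$. Suppose that the losses of $2^k$ hypotheses realize all patterns at $(x_1,y_1),\dots,(x_k,y_k)$ for some thresholds. It suffices to show that their images under $T$ do the same for suitable labels and thresholds.

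In case (i), the $i$-th bit splits the hypotheses into two groups, and by monotonicity one group has strictly smaller values at $x_i$ than the other. This remains true after applying $T$. Choose a label whose loss distinguishes the largest new value of the lower group from the smallest new value of the upper group. A threshold between these two losses reproduces the $i$-th bit or its complement, so all patterns still occur. In case (ii), replace $y_i$ by $(1-s)f^*_\tau(x_i)+sy_i$. All losses are then multiplied by $s^2$, and we scale the thresholds likewise.
\end{proof}

\subsection{The Limits of the Original Statement} \label{limits}

Without a further condition on $\phi$ the printed statement fails, even for convex problems and arbitrarily large samples.

\begin{theorem} \label{counter}
Let $\epsilon=\delta=\frac14$, let $n\ge5$, and let $N=|U|\ge3$ be odd. There are a distribution, a convex class $\F$, convex losses with $B_1=B_2=1$, and a $\tau>0$ such that $\pdim(\F,\psi)\le1$ and $\pdim(\F^\psi_{\tau+\epsilon/2},\phi)\le1$, but with probability greater than $\delta$ every solution of \eqref{learner} violates \eqref{goal}.
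\end{theorem}

\begin{proof}
An input is a pair $x=(j,\xi)$. Here $j=0$ with probability $\frac14$, and otherwise $j$ is uniform on $\{1,\dots,6n\}$, while $\xi\in\{0,1\}$ is an independent fair bit. Hypotheses depend only on $j$, and labels play no role. Let $\F$ be the convex hull of $f_0=N\cdot\one[j\ne0]$ and the functions $f_A=\one[j\in A\cup\{0\}]$, where $A\subseteq\{1,\dots,6n\}$ and $|A|=n$. Set
\[
\phi(u,y)=\max(0,1-u),\qquad \psi(f,x)=\xi f(0),\qquad \tau+\frac\epsilon2=\frac{N-1}{2N}.
\]

The weight of $f_0$ in $f\in\F$ is $1-f(0)$, and $R(f)=f(0)/2$. For $f\in\F^\psi_{\tau+\epsilon/2}$ this weight is therefore at least $1/N$. Hence $f(j)\ge1$ for all $j\ne0$, and the supervised loss of $f$ is a multiple of $\one[j=0]$. Both loss classes in the statement thus consist of multiples of one nonnegative function, and they have pseudo-dimension at most $1$. Moreover $Q(f^*_\tau)\le Q(f_0)=\frac14$.

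With probability at least $\frac12-(\frac34)^n>\frac14$, fewer than half of the bits $\xi$ in $U$ equal $1$ and some labeled point has $j=0$. Then all of $\F$ is feasible and some $f_A$ has empirical risk $0$. Every solution $g$ must have $g(0)=1$, so it is a mixture of the $f_A$ alone. Its risk is $\frac34\cdot\frac56=\frac58>Q(f^*_\tau)+\epsilon$.
\end{proof}

In this example the printed sample size conditions hold as soon as $m,n\ge1400$.

\section{Discussion and Conclusion} \label{discussion}

This paper derived the sample complexity bound from one counting induction, one computation of an expected product, and Markov's inequality. Two choices keep the argument short.

The first is to symmetrize a product of linear factors. If one symmetrizes an exponential and uses only $|b'_i-b_i|\le1$, a deviation of $t$ gets the exponent $Nt^2/2$, and the last line of Lemma \ref{tail} would spend all of it on counting patterns. Vapnik reaches essentially $Nt^2$ by permuting the whole double sample and estimating a hypergeometric tail. The product reaches $Nt^2$ with independent swaps, because it averages exactly and its logarithm is estimated on the original sample, where the variance is at most $\frac14$.

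The second choice is to leave the parameter $a$ in Lemma \ref{count} free and let it depend on the accuracy alone. No term $\ln N$ appears, so there is no implicit inequality to solve.

Finally, Corollary \ref{verbatim} shows that for convex problems with the usual losses, the constraint does not lower the pseudo-dimension in the bound. To see a benefit of unlabeled data there, one needs a measure that is sensitive to scale, such as the Rademacher complexity that \citet{MVL} study in the second part of their paper.

\end{document}
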